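# Pan-private Distinct Counts Via Signs of Modular Counters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mir, Muthukrishnan, Nikolov and Wright (PODS 2011) stated that the distinct count of fully dynamic data can be estimated pan-privately, in polylogarithmic space, up to a factor $1\pm\alpha$ and a polylogarithmic additive term. We give a short, self-contained proof of this result. Stable distributions, pseudorandom generators and the exponential mechanism are replaced by counters modulo a power of two whose top bit starts out slightly biased. The analysis uses only pairwise independence, second moments and a median. It also gives an additive error independent of the size of the updates, and polylogarithmic time for initialization and queries. We show that a change of sketch is necessary, since the original estimator cannot be both private and as accurate as claimed. We also give a short proof of the accompanying $\Omega(\sqrt m)$ lower bound on purely additive error.

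**Keywords:** Differential Privacy, Pan-Privacy, Distinct Count

## 1. INTRODUCTION

A library records loans and returns, and wants to know how many patrons currently hold a book. It also wants to protect each patron from an intruder who, at an unknown moment, copies the entire memory of its computer, hash functions included. This requirement is *pan-privacy* [7].

If books were never returned, the method of Dwork et al. [7] would do. Give every patron a slightly biased bit, and overwrite it with a fair bit at each loan. No single bit says much, but the total bias reveals how many patrons have borrowed nothing. Returns break this method, because overwriting cannot be undone.

Linear counters can be undone, but the obvious ones have other defects. A noisy parity bit misses a patron who holds two books. An integer counter with Laplace noise needs noise as large as the largest possible holding. A counter modulo a large $N$, with noise that favors the value $0$ by a factor $e^\varepsilon$, is within statistical distance $O(\varepsilon/N)$ of uniform, so almost no signal remains.

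We instead let the noise favor *half* of the residues, and multiply the count by a public random residue. A count of zero leaves the bias intact. Any other count, large or small, removes it exactly. This gives the bit of Dwork et al. in a form that supports deletions.

### 1.1 Our Contributions

Let $D$ be the distinct count, $m$ the number of IDs, and $Z$ a bound on the state of each ID. The main result of Mir et al. [11] is their first listed contribution, formalized in their Lemma 2 and Theorem 6. It asserts that an $\varepsilon$-pan-private algorithm for fully dynamic data, with polylogarithmic space and update time, outputs with probability $1-\delta$ an estimate in
$$(1\pm\alpha)D\pm\mathrm{poly}(\log m,\log Z,1/\varepsilon,1/\alpha,\log(1/\delta)).$$

1. *A simple proof.* We prove this result in full (Theorem 1), with additive error $O(\alpha^{-2}\varepsilon^{-2}\log^2(\log m/\delta))$. All stored randomness counts toward the space bound and is visible to the intruder. Initialization and queries take polylogarithmic time, where [11] needs quasipolynomial time.

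2. *The need for a different sketch.* In [11] the guarantees are asserted for a particular algorithm based on stable distributions. We show that they cannot both hold for that algorithm, whatever noise it adds (Theorem 3). We therefore prove them for a new algorithm.

3. *The need for multiplicative error.* We reprove the $\Omega(\sqrt m)$ lower bound of [11] without any decoding theorem (Theorem 2).

The closest earlier simplification is due to Pagh and Stausholm [12], who apply randomized response to a sketch over $\mathrm{GF}(2)$. We share their layout of disjoint levels of buckets. Their sketch sees only parities, so it handles states in $\{0,1\}$ but not general integer states. Their analysis assumes an oracle for fully random hash functions, and their estimator inverts an occupancy formula and intersects confidence intervals. We work at loads so low that collisions are a second-order error, which makes all three unnecessary. In their setting, with $\delta=1/m$, their additive error is smaller than ours by a logarithmic factor, and their sketch is smaller.

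Our other ingredients also have precedents. Biased versus fair bits, combined with hashing at several scales, come from [7]. Modular counters with random multipliers and a two-valued noise density appear in [11, Section 3.2], where they give a constant-factor approximation of cropped sums. Geometric levels go back to Flajolet and Martin [8], and their analysis under pairwise independence is standard [3]. Random multipliers over finite fields [9, 13] and characters of counters [14] are used in non-private estimation. Reading the top bit of a product is the idea of multiply-shift hashing [4]. Aamand et al. [1] use hashing to trade additive for multiplicative error in the different model of event-level continual release. Our contribution is the exact zero test of Lemma 1 as a private counter, and the short analysis it allows.

Section 2 fixes the model. Section 3 contains the entire proof of the main result. Section 4 proves the two lower bounds, and Section 5 concludes.

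## 2. BACKGROUND

### 2.1 Model and Notation

The input is a sequence of updates $(i,d)\in\mathcal U\times\mathbb Z$, where $|\mathcal U|=m$. It is fixed independently of the algorithm's coins. The *state* $a_i$ is the sum of the updates to $i$ so far. We assume $|a_i|\le Z$, and allow negative states. An ID is *live* if $a_i\ne0$ at the time of the query, and $D$ is the number of live IDs. Without loss of generality $m,Z\ge2$, $\;0<\alpha,\varepsilon\le1$, and $0<\delta\le1/2$.

### 2.2 Pan-privacy

A *run* is an input together with the time of one intrusion and the time of the query. As usual, the intrusion happens between operations, and an operation erases its scratch values when it ends. Two runs are *neighbors* if, outside some set of at most two IDs, their states agree at the intrusion and agree at the query.

**DEFINITION 1.** An algorithm is *$\varepsilon$-pan-private* if, for any two neighboring runs, the probabilities of any event concerning the pair (memory at the intrusion, output) are within a factor $e^\varepsilon$.

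This covers replacing occurrences of one ID by another, as in [11], and adding or removing occurrences of one ID, as in [7]. Placing both times at the end of the input gives the guarantee of [11, Definition 5].

### 2.3 Noise and Hashing

The Laplace distribution $\mathrm{Lap}(1/\theta)$ has density $\frac\theta2e^{-\theta|x|}$, mean $0$ and variance $2/\theta^2$. Shifting a vector of independent such variables by $v$ changes its density by a factor of at most $e^{\theta\|v\|_1}$ [6].

If $M\ge m$ is a power of two, view $\mathcal U$ as a subset of $\mathrm{GF}(M)$. A random affine map of this field gives a function $h:\mathcal U\to\{0,\dots,M-1\}$ with uniform, pairwise independent values. It takes $2\log_2M$ bits to store.

## 3. A PAN-PRIVATE ALGORITHM FOR FULLY DYNAMIC DATA

The algorithm has three parts:

- hash the IDs into disjoint buckets whose sizes double from level to level;
- keep one noisy counter per bucket, and estimate the fraction of occupied buckets in each level; and
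- rescale the first fraction that is noticeably large.

### 3.1 A Private Test for Zero

Let $N$ be the least power of two exceeding $Z$. The *sign* of $c\in\mathbb Z_N$ is $\chi(c)=1$ if $0\le c<N/2$, and $\chi(c)=-1$ otherwise. Thus $\chi(c+N/2)=-\chi(c)$. For $0<\theta<1$, define the noise distribution
$$\nu(c)=\frac{1+\theta\chi(c)}{N}.$$
A sample from $\nu$ has a biased top bit, and its other bits are fair.

**LEMMA 1.** *Let $\eta\sim\nu$, and let $w$ be uniform in $\mathbb Z_N$ and independent of $\eta$. For every $s\in\mathbb Z_N$,*
$$\mathbb E\,\chi(\eta+ws)=\begin{cases}\theta&\text{if }s=0,\\0&\text{if }s\ne0.\end{cases}$$

PROOF. The case $s=0$ is immediate from the definition of $\nu$. If $s\neq0$, double $s$ repeatedly until it becomes $0$. The last nonzero value is $N/2$, so $us=N/2$ for some $u$. Replacing $w$ by $w+u$ preserves the distribution of $(\eta,w)$ and negates $\chi(\eta+ws)$. □

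### 3.2 Distinct Count

**Parameters.** Put $L=\lceil\log_2m\rceil$, and let $r$ be the least odd integer with $r\ge8\ln((L+1)/\delta)$. Put
$$\gamma=\frac{\alpha}{100},\qquad\theta=\frac{\varepsilon}{10r}.$$
Let $k$ be the least power of two with $k\ge\theta^{-2}\gamma^{-4}$, and put $M=2^{L+1}k$.

**Buckets.** Take $h$ as in Section 2.3. For $0\le j\le L$ and $k\le b<2k$, *bucket* $(j,b)$ consists of the IDs with $\lfloor h(i)/2^j\rfloor=b$. The $k$ buckets of *level* $j$ cover the hash values in $[k2^j,k2^{j+1})$, so each ID lies in at most one bucket. It lies in a given bucket of level $j$ with probability $q_j=2^j/M$. We call $\lambda_j=q_jD$ the *load* of level $j$.

---

**Algorithm 1** Pan-private estimate of $D$

Run $r$ independent copies of the following.

- **INITIALIZE:** Draw $h$. For each bucket, independently draw a uniform multiplier $w_{jb}\in\mathbb Z_N$ and a counter $c_{jb}\sim\nu$.
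- **UPDATE** $(i,d)$**:** If $i$ lies in a bucket $(j,b)$, set $c_{jb}\leftarrow c_{jb}+w_{jb}d \pmod N$.
- **QUERY:** For each level $j$, draw a fresh $\xi_j\sim\mathrm{Lap}(1/\theta)$ and compute
$$y_j=1-\frac{\sum_b\chi(c_{jb})+\xi_j}{\theta k}.$$

**OUTPUT:** Let $\bar y_j$ be the median of $y_j$ over the copies. Let $J$ be the least $j$ with $\bar y_j>\gamma/4$, or $J=L$ if there is none. Return $\tilde D=\bar y_J/q_J$.

---

The memory holds only the hash functions, the multipliers and the current counters. Let $s_{jb}$ be the sum modulo $N$ of the states in bucket $(j,b)$, and let $\eta_{jb}$ be the initial value of its counter. At all times,
$$c_{jb}=\eta_{jb}+w_{jb}s_{jb}.\tag{1}$$

**LEMMA 2.** *Algorithm 1 is $\varepsilon$-pan-private.*

PROOF. The hash functions and multipliers do not depend on the input, so we may fix them. Consider one copy and two neighboring runs. Apart from at most two exceptional buckets, each $s_{jb}$ is the same in both runs, at the intrusion and at the query.

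By (1), the intruder sees the counter vector $c$ with probability $\prod_{j,b}\nu(c_{jb}-w_{jb}s_{jb})$. Any two values of $\nu$ are within a factor $(1+\theta)/(1-\theta)\le e^{3\theta}$. Hence the probabilities of $c$ in the two runs are within a factor $e^{6\theta}$.

Now condition on $c$. By (1), the counters at the query are then determined, and the two runs agree on them outside the exceptional buckets. The two vectors of level sums $\big(\sum_b\chi(c_{jb})\big)_j$ at the query are therefore at $\ell_1$-distance at most $4$. So the conditional densities of $(y_0,\dots,y_L)$ are within a factor $e^{4\theta}$.

Over the $r$ independent copies the total factor is $e^{10\theta r}=e^\varepsilon$, and the output is a function of the values $y_j$. □

**LEMMA 3.** *If $\lambda_j\le\gamma$, then in each copy $\mathbb E|y_j-\lambda_j|\le3\gamma^2$.*

PROOF. In level $j$, let $A$ be the number of live IDs, and let $B$ be the number of buckets with $s_{jb}\ne0$. We pass from $\lambda_j$ to $A/k$, then to $B/k$, then to $y_j$.

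*Sampling.* $A$ is a sum of pairwise independent indicators and has mean $k\lambda_j$, so its variance is at most $k\lambda_j$. Hence $\mathbb E|A/k-\lambda_j|\le\sqrt{\gamma/k}\le\gamma^2/10$.

*Collisions.* A bucket with no live ID has $s_{jb}=0$. A bucket with exactly one has $s_{jb}\ne0$, because $N>Z$. So $A-B$ is nonnegative and is at most the number of ordered pairs of distinct live IDs that share a bucket of level $j$. Hence $\mathbb E|A/k-B/k|\le D^2q_j^2\le\gamma^2$.

*Noise.* Given $h$, the $k$ signs are independent. By (1) and Lemma 1, their sum has mean $\theta(k-B)$. So $y_j$ has conditional mean $B/k$ and conditional variance at most
$$\frac{k+2/\theta^2}{\theta^2k^2}\le\frac{2}{\theta^2k}\le2\gamma^4 .$$
Hence $\mathbb E|y_j-B/k|\le\sqrt2\,\gamma^2$.

The three bounds sum to less than $3\gamma^2$. □

**THEOREM 1.** *Algorithm 1 is $\varepsilon$-pan-private on fully dynamic data. With probability at least $1-\delta$,*
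$$|\tilde D-D|\le\alpha D+O\!\left(\frac{r^2}{\alpha^2\varepsilon^2}\right),\qquad\text{where } r=O\!\left(\log\frac{\log_2 m}{\delta}\right).$$
*It stores $O(r^3\alpha^{-4}\varepsilon^{-2}\log m\log Z)$ bits. An update takes $O(r)$ hash evaluations and arithmetic operations. Initialization and the query take $O(1)$ sampling and arithmetic operations per counter.*

PROOF. Privacy is Lemma 2. The resource bounds follow from the description, since there are $r$ hash functions and $r(L+1)k$ counters, each with one multiplier.

Suppose $\lambda_j\le\gamma$. By Lemma 3 and Markov's inequality, each copy has $|y_j-\lambda_j|>12\gamma^2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-r/8}\le\delta/(L+1)$. So with probability at least $1-\delta$,
$$|\bar y_j-\lambda_j|\le12\gamma^2\le\gamma/8\qquad\text{for all $j$ with }\lambda_j\le\gamma.\tag{2}$$

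Assume (2). We have $\lambda_0\le1/(2k)\le\gamma$. If $j<J$ and $\lambda_j\le\gamma$, then $\lambda_{j+1}=2\lambda_j\le2(\gamma/4+\gamma/8)\le\gamma$. By induction $\lambda_J\le\gamma$, and so (2) gives
$$|\tilde D-D|\le12\gamma^2/q_J .$$
If $\bar y_J>\gamma/4$, then $q_JD=\lambda_J\ge\gamma/8$, and the error is at most $96\gamma D\le\alpha D$. Otherwise $J=L$ and $q_J=1/(2k)$, and the error is at most $24\gamma^2k\le48/(\theta\gamma)^2=O(r^2/(\alpha\varepsilon)^2)$. □

## 4. LOWER BOUNDS

The two results of this section explain the form of Theorem 1 and the choice of sketch. Both use privacy only for inputs that are neighbors in the narrower sense of [11], where occurrences of one ID are replaced by another.

**Purely Additive Error.** Mir et al. derive an $\Omega(\sqrt m)$ bound from noisy decoding theorems [11, Corollaries 1 and 3], and Balcer et al. [2] extend it to approximate privacy. We give a direct argument from two known ideas. Private bits remain unpredictable given the memory, as observed for transcripts by McGregor et al. [10]. A random query separates two distant databases, as in Dinur and Nissim [5]. The standard collision-probability argument joins the two.

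**THEOREM 2.** *Suppose an $\varepsilon$-pan-private algorithm outputs $D\pm\beta$ with probability at least $\rho$ on every input without deletions. Then, with $n=\lfloor m/2\rfloor$,*
$$2\beta+1\ge\rho^2\sqrt{\frac{n+1}{1+e^\varepsilon}}.$$

PROOF. Identify $2n$ of the IDs with $[n]\times\{0,1\}$. For independent uniform $x,z\in\{0,1\}^n$, insert all IDs $(i,x_i)$, then all IDs $(i,z_i)$. Then $D=n+H(x,z)$, where $H$ is Hamming distance. Let $W$ be the memory between the two halves, and let $x'$ be a fresh sample from the distribution of $x$ given $W$.

The output depends on $x$ only through $W$. So given $W$, $z$ and the output, $x$ and $x'$ are independent and identically distributed. By Cauchy–Schwarz, with probability at least $\rho^2$ the output is within $\beta$ of both $n+H(x,z)$ and $n+H(x',z)$. In that case $|H(x,z)-H(x',z)|\le2\beta$.

Given $x$ and $x'$, this difference is a sum of $K=H(x,x')$ independent fair signs. It has at most $2\beta+1$ possible values in $[-2\beta,2\beta]$, each of probability at most $2^{-K}\binom{K}{\lfloor K/2\rfloor}\le(K+1)^{-1/2}$. By Jensen's inequality,
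$$\rho^2\le(2\beta+1)\sqrt{\mathbb E[1/(K+1)]}.$$

Flipping a bit of $x$ gives a neighboring input. By Bayes' rule, strings at distance one therefore have probabilities within a factor $e^\varepsilon$ given $W$. So given $W$, $x$ and $x'_1,\dots,x'_{i-1}$, we have $x'_i\ne x_i$ with probability at least $q=1/(1+e^\varepsilon)$. Thus $K$ stochastically dominates $\mathrm{Bin}(n,q)$, and
$$\mathbb E\Big[\frac1{K+1}\Big]\le\frac{1-(1-q)^{n+1}}{(n+1)q}\le\frac{1+e^\varepsilon}{n+1}.\qquad\square$$

**Noisy Stable Sketches.** The algorithm of [11] draws a real $m\times\ell$ matrix $X$ and a noise vector $\zeta$, which depends on $X$ but not on the input. For a fixed scale $\kappa>0$ and a small $p>0$, it outputs
$$\kappa\cdot\operatorname{median}_j\big|(X^Ta+\zeta)_j\big|^p.\tag{3}$$
Its analysis writes $\zeta=X^Tc$ with $c$ sparse and applies the sketch guarantee to $a+c$. But that guarantee concerns a vector fixed before $X$ is drawn, and $c$ depends on $X$. No other choice of noise closes this gap. (It is distinct from the error in the preprint of [11] that is reported in [12].)

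**THEOREM 3.** *Let $Z\ge m>3\ell e^\varepsilon$ and $\alpha,p\le1/2$. Suppose that $X^Ta+\zeta$ is $\varepsilon$-differentially private for each fixed $X$. If on every input (3) is within $\alpha D+\beta$ of $D$ with probability at least $2/3$, then $\beta=\Omega(\sqrt m)$.*

PROOF. Let $u$ be the noisy sketch of $m$ insertions of ID $1$. Let $v$ be the noisy sketch of one insertion of every ID, with the same $X$ and $\zeta$.

Fix $X$ and a column $j$. Choose $i$ so that $\Delta_j=X_{ij}-X_{1j}$ has the largest absolute value. Replacing $t$ occurrences of ID $1$ by $i$ adds $t\Delta_j$ to $u_j$. So by privacy, for $t=1,\dots,m$,
$$\Pr\big[|u_j|<|\Delta_j|/2\big]\le e^\varepsilon\Pr\big[|u_j+t\Delta_j|<|\Delta_j|/2\big].$$
The $m$ events on the right are disjoint, so the left side is at most $e^\varepsilon/m$. By a union bound, with probability greater than $2/3$ every column satisfies
$$|v_j|\le|u_j|+m|\Delta_j|\le(2m+1)|u_j|.$$
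With positive probability this holds and both estimates are accurate. The two distinct counts are $m$ and $1$, so
$$(1-\alpha)m-\beta\le(2m+1)^p(1+\alpha+\beta),$$
which gives the claim. □

Lemma 2 of [11] asserts this privacy for each fixed $X$, and the second noise vector added at output preserves it. For fixed $\alpha$ and $\delta$, their $\ell$ is a constant. Taking $Z=m$ large shows that their algorithm cannot satisfy both their Lemma 2 and their Theorem 6. By Theorem 1, the guarantees they announced are nevertheless achievable.

## 5. DISCUSSION

**Finite Precision.** Real numbers can be avoided. Round $\theta$ down to a power of two before choosing $k$, and let $\xi_j$ be the difference of two independent geometric variables with success probability $\theta$. It has mean $0$ and variance at most $2/\theta^2$. The privacy factor per copy becomes $(1+\theta)^2/(1-\theta)^6\le e^{10\theta}$. Theorem 1 then holds using only fair coins, with the query time bounded in expectation.

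**Other Data Models.** Lemma 2 does not use the bound $Z$, and Lemma 3 uses it only at the query. States may therefore exceed $Z$ in between without harming privacy or accuracy.

**Other Queries.** We have not revisited the cropped moment and heavy hitter results of [11]. They do not use stable sketches, so Theorem 3 does not bear on them.
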